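# The Clarke-Ledyaev Mean Value Inequality Beyond Compactness: Rayless Pairs and a Non-Borel Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove the two-set Clarke-Ledyaev mean value inequality for locally Lipschitz functions on a Banach space and every *rayless* pair of closed, bounded, convex sets. Raylessness is a connectedness condition on the two support functions, and it holds whenever one of the sets is compact. In every separable infinite-dimensional Banach space we attach a pair of sets to each graph on $\mathbb N$, so that the inequality holds for all locally Lipschitz functions exactly when the graph has no infinite path. It follows that in such a space the pairs satisfying the inequality, either for all Lipschitz or for all locally Lipschitz functions, do not form a Borel set in the Effros structure.

**Key words:** *multidirectional mean value inequality, non-compact convex set, continuation principle, rayless graph, Effros Borel structure*

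**Mathematics Subject Classification:** *49J52, 49J53, 47H10, 03E15*

## 1 Introduction

Let $A,B$ be non-empty, closed, bounded and convex subsets of a Banach space $X$. We call $(A,B)$ a *pair* and write $[A,B]$ for the closed convex hull of $A\cup B$. Let $f$ be locally Lipschitz on an open set containing $[A,B]$. We say that *the mean value inequality holds for $f$ on $(A,B)$* if for every $\varepsilon>0$ there are $z\in[A,B]$ and a Clarke subgradient $\xi\in\partial^Cf(z)$ with

$$\inf_Af-\sup_Bf<\langle\xi,a-b\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B.\tag{1.1}$$

Clarke and Ledyaev [5, Theorem 4.1] proved that it holds for every such $f$ if $A$ or $B$ is compact. Its finite-dimensional case is equivalent to a nonlinear duality theorem [15]. Most of the later theory compares a set with a point, see [1, 6, 11, 19], or compares two infima, see [10].

Hamamdjiev and Zlateva [12] returned to (1.1) and carried it over to lower semicontinuous convex functions, keeping one set compact. For a continuous convex $f$, compactness plays no role. Indeed, Ekeland's principle gives $z\in A$ and $\xi\in\partial f(z)$ with $\langle\xi,a-z\rangle\ge-\varepsilon/2$ on $A$, and (1.1) follows. This raises the question of what compactness does in the non-convex case: *on which pairs does the inequality hold for every $f$?*

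We show that compactness can be replaced by a much weaker condition of a different nature. We also show that no Borel condition describes all such pairs in a separable infinite-dimensional space.

For $p\in X^*$ and a non-empty bounded set $S$ put

$$\sigma_S(p):=\sup_Sp,\qquad\alpha(p):=\inf_Ap,\qquad\beta(p):=\sup_Bp.$$

For a non-empty compact set $K\subset X$ consider the norm open set

$$\Omega(K):=\big\{(p,q)\in X^*\times X^*:\ \min\{\alpha(p)-\alpha(q),\ \beta(p)-\beta(q)\}>\sigma_K(p-q)\big\}.$$

It shrinks as $K$ grows. We call $(A,B)$ **rayless** if there are non-empty compact sets $K_0\subset K_1\subset\cdots$ for which no norm continuous curve $\gamma:[0,\infty)\to X^*\times X^*$ satisfies

$$\gamma(s)\in\Omega(K_n)\quad\text{whenever }s\ge n.\tag{1.2}$$

The first of our results reads as follows.

**Theorem 1.1.** *Let $(A,B)$ be a rayless pair in a Banach space. Then the mean value inequality holds on $(A,B)$ for every function that is locally Lipschitz on an open set containing $[A,B]$.*

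We always have $\alpha(p)-\alpha(q)\le\sigma_A(p-q)$ and $\beta(p)-\beta(q)\le\sigma_B(p-q)$. So if $A$ or $B$ is compact, then $\Omega(A)$ or $\Omega(B)$ is empty, and we recover [5, Theorem 4.1]. In general the sets $\Omega(K)$ may all be non-empty, and what matters is how they are connected. The next theorem gives a family of such pairs on which raylessness is the exact condition. A *ray* in a graph is an infinite sequence of distinct vertices in which consecutive terms are adjacent.

**Theorem 1.2.** *Let $X$ be a separable infinite-dimensional Banach space. To each graph $G$ on $\mathbb N$ one can assign a pair $(A_G,B_G)$ of disjoint sets in $X$ so that the following are equivalent:*

(a) *$G$ has no ray;*

(b) *$(A_G,B_G)$ is rayless;*

(c) *the mean value inequality holds on $(A_G,B_G)$ for every locally Lipschitz $f:X\to\mathbb R$.*

*If $G$ contains an infinite complete subgraph, then the inequality fails on $(A_G,B_G)$ for some Lipschitz $f:X\to\mathbb R$.*

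**Theorem 1.3.** *Let $X$ be a separable infinite-dimensional Banach space. The set of pairs on which the mean value inequality holds for all locally Lipschitz $f:X\to\mathbb R$ is not analytic, and hence not Borel, in the Effros Borel structure. The same is true with "Lipschitz" in place of "locally Lipschitz".*

The Effros structure is generated by the functions $S\mapsto\operatorname{dist}(x,S)$, $x\in X$. Compactness can be expressed through them by countably many operations. By Theorem 1.3, no condition of this kind is both necessary and sufficient, even in $\ell_2$.

We do not prove that raylessness is necessary for every pair. Proposition 4.2 gives a converse only under additional hypotheses.

The vector field and its trajectories in the proof of Theorem 1.1 come from [5]. We replace the fixed point argument of [5] by a continuation along growing compact sets, in the spirit of Browder's theorem [3] and its proof in [18]. Our counterexamples use Klee's idea of escaping along a ray [14] and a theorem of Lin and Sternfeld [16]. The passage from nested components to rays is familiar from Halin's theory of ends [9].

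Section 2 collects the tools. Section 3 proves Theorem 1.1 and combines it with the regularization method of [12]. Sections 4 and 5 prove Theorems 1.2 and 1.3, and Section 6 contains examples.

## 2 Preliminaries and Notations

All spaces are real, $\mathbb B$ is the closed unit ball, and $\mathbb N=\{0,1,\dots\}$. Graphs are undirected and have no loops. A *clique* is a set of pairwise adjacent vertices.

For $f$ Lipschitz near $z$ we write

$$f^\circ(z,v):=\limsup_{z'\to z,\ t\downarrow0}\frac{f(z'+tv)-f(z')}{t}.$$

This function is sublinear in $v$ and upper semicontinuous in $z$. The set $\partial^Cf(z)$ is non-empty, convex and weak\* compact, and $f^\circ(z,v)=\max\{\langle\xi,v\rangle:\xi\in\partial^Cf(z)\}$. For locally Lipschitz functions, $\partial^C(f_1+f_2)\subset\partial^Cf_1+\partial^Cf_2$. For continuous convex functions, $\partial^C$ is the convex subdifferential $\partial$. See [4, Chapter 2].

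We use the following known theorems.

**Theorem 2.1** (Kakutani-Fan [7]). *A set-valued map from a non-empty compact convex subset of a Banach space into itself, with closed graph and non-empty convex values, has a fixed point.*

**Theorem 2.2** (minimax theorem [8]). *If $W\subset X^*$ is non-empty, convex and weak\* compact, and $D\subset X$ is non-empty and convex, then*
$$\inf_{v\in D}\max_{\xi\in W}\langle\xi,v\rangle=\sup_{\xi\in W}\inf_{v\in D}\langle\xi,v\rangle.$$

**Theorem 2.3** (Lin-Sternfeld [16]). *If a convex subset $S$ of a normed space is not totally bounded, there is a Lipschitz map $F:S\to S$ with $\inf_{u\in S}\|F(u)-u\|>0$.*

**Theorem 2.4** (Brøndsted-Rockafellar [2]). *Let $g$ be proper, convex and lower semicontinuous on a Banach space, and let $p'$ be an $\eta$-subgradient of $g$ at $y$, where $\eta>0$. Then there are $z'$ and $p\in\partial g(z')$ with $\|z'-y\|\le\sqrt\eta$ and $\|p-p'\|\le\sqrt\eta$.*

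By [17], every separable infinite-dimensional Banach space has a biorthogonal system $(x_n,x_n^*)$ such that both sequences are bounded and $(x_n)$ has dense linear span. In particular, $x_n^*\to0$ in the weak\* topology.

For separable $X$, the non-empty closed subsets of $X$ form a standard Borel space under the *Effros $\sigma$-algebra*, which is generated by the families $\{S:S\cap V\ne\varnothing\}$ with $V$ open. Pairs carry the product structure.

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a closed subspace of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. The set WF of trees without an infinite branch is not analytic. For these facts see [13, Sections 12, 27 and 32].

## 3 Proof of Theorem 1.1

Let $K_0\subset K_1\subset\cdots$ witness that $(A,B)$ is rayless. Passing to closed convex hulls preserves compactness and does not change $\Omega(K_n)$, so we assume that each $K_n$ is convex.

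Put $r:=\inf_Af-\sup_Bf$. There is nothing to prove if $r=-\infty$, so let $r$ be finite. Suppose that, for some $\varepsilon>0$, no $z$ and $\xi$ satisfy (1.1). We construct a curve satisfying (1.2).

**Step 1. A vector field.** Let $z\in[A,B]$. Each $\xi\in\partial^Cf(z)$ satisfies $\inf_{A-B}\xi\le r-\varepsilon$. By Theorem 2.2 there are $a_z\in A$ and $b_z\in B$ with

$$f^\circ(z,a_z-b_z)<r-\varepsilon/2.$$

With the direction $a_z-b_z$ fixed, this inequality persists on an open neighbourhood $V_z$ of $z$.

Cover $X$ by the sets $V_z$ and by $X\setminus[A,B]$, and attach arbitrary points of $A$ and $B$ to the last set. A subordinate locally finite, locally Lipschitz partition of unity gives locally Lipschitz maps $a:X\to A$ and $b:X\to B$. By sublinearity,

$$f^\circ\big(z,a(z)-b(z)\big)<r-\varepsilon/2,\quad\forall z\in[A,B].\tag{3.1}$$

The field $a-b$ is bounded and locally Lipschitz, so it has a continuous global flow. For $y=(t,k)\in[0,1]\times X$ let $x_y:[0,1]\to X$ solve

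$$x'=a(x)-b(x),\qquad x(t)=k.$$

Define

$$\bar a(y):=\int_0^ta(x_y(\tau))\,d\tau\in tA,\qquad\bar b(y):=\int_t^1b(x_y(\tau))\,d\tau\in(1-t)B.$$

Both maps are continuous. We claim that for every $y=(t,k)$,

$$k-\bar b(y)\notin tA\quad\text{or}\quad k-\bar a(y)\notin(1-t)B.\tag{3.2}$$

Suppose that both memberships hold, and write $x=x_y$. We have

$$x(\tau)=\big(k-\bar b(y)\big)+\int_t^\tau a(x)+\int_\tau^1b(x)\quad\text{for }\tau\ge t,$$

$$x(\tau)=\big(k-\bar a(y)\big)+\int_0^\tau a(x)+\int_\tau^tb(x)\quad\text{for }\tau\le t.$$

In both cases $x(\tau)\in\tau A+(1-\tau)B$. Thus $x$ runs from $B$ to $A$ inside $[A,B]$. The function $f\circ x$ is Lipschitz, and almost everywhere its derivative is at most $f^\circ(x,x')$. Now (3.1) gives

$$r\le f(x(1))-f(x(0))\le r-\varepsilon/2.$$

This contradiction proves (3.2).

**Step 2. Separating functionals.** For $y=(t,k)$ and $p,q\in X^*$ set

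$$\Psi(y,p,q):=\big[t\alpha(p)-\langle p,k-\bar b(y)\rangle\big]+\big[\langle q,k-\bar a(y)\rangle-(1-t)\beta(q)\big].$$

By (3.2) and the separation theorem, each $y$ admits $(p,q)$ with $\Psi(y,p,q)>0$; one of the two functionals may be taken to be zero. The function $\Psi$ is continuous in $y$ and concave in $(p,q)$. A second partition of unity therefore gives a norm continuous map

$$\Phi:[0,1]\times X\to X^*\times X^*\quad\text{with}\quad\Psi(y,\Phi(y))>0\ \text{ for all }y.$$

Consider the following affine function of $(t,k)$:

$$L_{(p,q)}(t,k):=t\big(\alpha(p)-\alpha(q)\big)+(1-t)\big(\beta(p)-\beta(q)\big)-\langle p-q,k\rangle.$$

Since $\langle p,\bar b(y)\rangle\le(1-t)\beta(p)$ and $\langle q,\bar a(y)\rangle\ge t\alpha(q)$, we have $\Psi(y,p,q)\le L_{(p,q)}(y)$. Hence

$$L_{\Phi(y)}(y)>0,\quad\forall y\in[0,1]\times X.\tag{3.3}$$

Also, directly from the definitions,

$$(p,q)\in\Omega(K)\iff\min_{[0,1]\times K}L_{(p,q)}>0.\tag{3.4}$$

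**Step 3. Finitely many components at each level.** For $s\in[n,n+1]$ put

$$Y_s:=[0,1]\times\big((n+1-s)K_n+(s-n)K_{n+1}\big).$$

These sets are compact and convex. They depend continuously on $s$ in the Hausdorff metric, and $Y_n\subset Y_s\subset Y_{n+1}$.

Let $M(s,y)$ be the set of minimizers of $L_{\Phi(y)}$ on $Y_s$. The map $M$ has closed graph and non-empty convex values. Set

$$\Sigma:=\{(s,y):s\ge0,\ y\in M(s,y)\}.$$

For each $N\in\mathbb N$, the part of $\Sigma$ where $s\le N$ is a compact subset of $[0,N]\times Y_N$.

Let $(s,y)\in\Sigma$ and let $n\in\mathbb N$ satisfy $n\le s$. By (3.3),

$$\min_{Y_n}L_{\Phi(y)}\ge\min_{Y_s}L_{\Phi(y)}=L_{\Phi(y)}(y)>0.$$

So $\Phi(y)\in\Omega(K_n)$ by (3.4). Let $U_n(y)$ be the connected component of $\Omega(K_n)$ containing $\Phi(y)$. The components are open and the set $\{\Phi(y):(n,y)\in\Sigma\}$ is compact. Therefore the family

$$\mathcal F_n:=\{U_n(y):(n,y)\in\Sigma\}$$

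is finite.

Call $(s,y)\in\Sigma$ *regular* if $U_n(y)\in\mathcal F_n$ for every $n\in\mathbb N$ with $n\le s$. All points of $\Sigma$ with $s=0$ are regular.

Regularity is a locally constant property on $\Sigma$. Indeed, let $(s',y')\in\Sigma$ be sufficiently close to $(s,y)$. Then $\Phi(y')\in U_n(y)$ for every $n\le s$. The same integers $n$ are tested at the two points, except that $n=s$ is omitted at $(s',y')$ when $s$ is an integer and $s'<s$. But the condition for $n=s$ holds at $(s,y)$ by the definition of $\mathcal F_s$. So one point is regular if and only if the other is.

**Step 4. Continuation.** We claim that for every integer $N\ge1$ there is a regular point with $s=N$.

Suppose not. The regular and the non-regular points of $\Sigma$ with $s\le N$ form two disjoint compact sets. Choose a continuous function

$$\theta:[0,N]\times Y_N\to[0,N]$$

equal to $N$ on the first set and to $0$ on the second. By Theorem 2.1 the map

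$$(s,y)\mapsto\{\theta(s,y)\}\times M(s,y)$$

has a fixed point $(s,y)$, and this point belongs to $\Sigma$. If it is regular, then $s=N$, contrary to our supposition. If it is not regular, then $s=0$, which is also impossible. The claim follows.

A regular point $(N,y)$ gives a chain $U_0(y)\supset\cdots\supset U_N(y)$ with $U_n(y)\in\mathcal F_n$. Since every $\mathcal F_n$ is finite, König's lemma yields an infinite chain

$$U_0\supset U_1\supset\cdots,\qquad U_n\in\mathcal F_n.$$

Choose $\gamma(n)\in U_n$. The set $U_n$ is open and connected, so it contains a path from $\gamma(n)$ to $\gamma(n+1)$. Parametrize this path by $[n,n+1]$. The resulting curve satisfies (1.2), contrary to the choice of $(K_n)$. □

The method of [12] now allows us to add a convex term that need not be continuous. As there, write $\underline{\inf}_Af:=\lim_{\rho\downarrow0}\inf_{A+\rho\mathbb B}f$.

**Corollary 3.1.** *Let $(A,B)$ be a rayless pair and let $f=g+h$. Assume that $h:X\to\mathbb R$ is Lipschitz, and that $g:X\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, bounded below on $X$ and bounded above on $A\cup B$. Then for all $\varepsilon,\delta>0$ there are $z\in[A,B]$, $z'\in z+\delta\mathbb B$, $\xi\in\partial^Ch(z)$ and $p\in\partial g(z')$ such that*

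$$\underline{\inf}_Af-\sup_Bf<\langle p+\xi,a-b\rangle+\varepsilon,\quad\forall a\in A,\ \forall b\in B.$$

*Proof.* Put $R:=\sup\{\|v\|:v\in A-B\}$. Choose $\eta\in(0,1)$ with $3\eta+R\sqrt\eta<\varepsilon$ and $\sqrt\eta<\delta/2$. The function

$$g_n(x):=\inf_{y\in X}\{g(y)+n\|x-y\|\}$$

is convex and $n$-Lipschitz, and $g_n\le g$. For $x\in[A,B]$ choose $y_x$ attaining this infimum within $\eta$. Then

$$\|x-y_x\|\le\rho_n:=\frac{\sup_{[A,B]}g-\inf_Xg+1}{n}.$$

Fix $n$ larger than the Lipschitz constant of $h$, and so large that $\rho_n<\delta/2$ and $\inf_{A+\rho_n\mathbb B}f\ge\underline{\inf}_Af-\eta$. For $x\in A$,

$$g_n(x)+h(x)\ge f(y_x)-\eta\ge\underline{\inf}_Af-2\eta.$$

Theorem 1.1, applied to $g_n+h$, gives $z\in[A,B]$, $p'\in\partial g_n(z)$ and $\xi\in\partial^Ch(z)$ with

$$\underline{\inf}_Af-\sup_Bf<\langle p'+\xi,a-b\rangle+3\eta,\quad\forall a\in A,\ \forall b\in B.$$

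For every $u\in X$,

$$g(u)+n\|z-y_z\|\ge g_n(u+z-y_z)\ge g_n(z)+\langle p',u-y_z\rangle.$$

By the choice of $y_z$, it follows that $p'$ is an $\eta$-subgradient of $g$ at $y_z$. Theorem 2.4 supplies the required $z'$ and $p$. □

## 4 Proof of Theorem 1.2

We need three auxiliary results. The first produces rayless pairs.

**Lemma 4.1.** *Let $C\subset X$ be non-empty, closed, bounded and convex, let $w\in X$, and let $(d_n)$ be a bounded sequence. Let $G$ be a graph on $\mathbb N$ such that the segment $[d_m,d_n]$ meets $C$ whenever $m\ne n$ are not adjacent. If $G$ has no ray, then the pair*

$$A:=w-C,\qquad B:=\overline{\operatorname{co}}\big(C\cup\{d_n:n\in\mathbb N\}\big)$$

*is rayless.*

*Proof.* Take $K_n:=\{0,w,d_0,\dots,d_n\}$. For $(p,q)\in\Omega(K_n)$ put $\mu:=\sigma_{K_n}(p-q)\ge0$ and

$$I_n(p,q):=\{m\in\mathbb N:\langle p,d_m\rangle>\beta(q)+\mu\}.$$

Since $\alpha(p)=\langle p,w\rangle-\sigma_C(p)$ and $\mu\ge\langle p-q,w\rangle$, the inequality $\alpha(p)-\alpha(q)>\mu$ gives $\sigma_C(q)>\sigma_C(p)$. Therefore

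$$\beta(p)>\beta(q)+\mu>\sigma_C(p).\tag{4.1}$$

The set $I_n(p,q)$ has three properties.

* It is non-empty, by (4.1) and the formula $\beta(p)=\max\{\sigma_C(p),\sup_m\langle p,d_m\rangle\}$.
* It contains no $m\le n$, since for such $m$ we have $\langle p,d_m\rangle\le\langle q,d_m\rangle+\mu\le\beta(q)+\mu$.
* It is a clique. If $m\neq m'$ belong to it, then by (4.1) the functional $p$ exceeds $\sigma_C(p)$ on $[d_m,d_{m'}]$, so this segment misses $C$.

Let $G_n$ be the subgraph induced on $\{m:m>n\}$. By these properties, $I_n(p,q)$ lies in exactly one component of $G_n$. For fixed $m$, the condition $m\in I_n(p,q)$ is open in $(p,q)$. So this component is a locally constant function on $\Omega(K_n)$. Note also that $I_{n+1}\subset I_n$ on $\Omega(K_{n+1})$.

Suppose that a continuous curve $\gamma$ satisfies (1.2), and choose $m_n\in I_n(\gamma(n))$. Following $\gamma$ over $[n,n+1]$, we see that $m_n$ and $m_{n+1}$ are joined by a finite walk in $G_n$. Together these walks form an infinite walk that visits every vertex only finitely often. Start at its first vertex, and repeatedly pass to the vertex that follows the last visit to the current one. This produces a ray, a contradiction. □

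The second result is a partial converse to Theorem 1.1. Its hypothesis (i) alone implies that the pair is not rayless, because bounded weak\* convergence is uniform on compact sets.

**Proposition 4.2.** *Let $(A,B)$ be a pair in a Banach space $X$, let $\varepsilon>0$ and let $r\in\mathbb R$. Suppose that a bounded, locally Lipschitz curve $(p_s,q_s)_{s\ge0}$ in $X^*\times X^*$ has the following properties:*

(i) *$p_s-q_s\to0$ weak\* as $s\to\infty$, and $\min\{\alpha(p_s)-\alpha(q_s),\beta(p_s)-\beta(q_s)\}\ge\varepsilon$ for all $s$;*

(ii) *for each $s$, the minimum of $p_s$ on $A-B$ equals $r$ and is attained at a vector $v_s$ annihilated by all the functionals $p_\tau-q_\tau$, $\tau\ge0$.*

*Then the mean value inequality fails on $(A,B)$ for some locally Lipschitz $f:X\to\mathbb R$.*

*Proof.* The seminorms

$$N_\tau(z):=\sup_{\rho\ge\tau}|\langle p_\rho-q_\rho,z\rangle|$$

have a common Lipschitz constant and decrease pointwise to $0$. Take a Lipschitz function $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\varepsilon/4]$ and to $1$ on $[\varepsilon/2,\infty)$. Put

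$$s(z):=1+\int_0^\infty\chi(N_\tau(z))\,d\tau.$$

Near any given $z$ the integrand vanishes outside a fixed bounded interval, so $s$ is locally Lipschitz. Moreover,

$$N_{s(z)}(z)\le\varepsilon/2,\tag{4.2}$$

since otherwise the integral would be at least $s(z)$. Define the locally Lipschitz function

$$f(z):=\langle p_{s(z)},z\rangle-\alpha(p_{s(z)}).$$

Clearly $f\ge0$ on $A$. By (ii), $\alpha(p_s)-\beta(p_s)=r$ for all $s$. For $z\in B$ and $s=s(z)$, (4.2) and (i) give

$$f(z)\le\beta(q_s)+\varepsilon/2-\alpha(p_s)\le-r-\varepsilon/2.$$

Thus $\inf_Af-\sup_Bf\ge r+\varepsilon/2$.

Now fix $z\in X$ and put $v:=v_{s(z)}\in A-B$. By (ii), the function $s$ is constant along every line parallel to $v$. Hence

$$f(z'+tv)-f(z')=t\langle p_{s(z')},v\rangle,$$

and so $f^\circ(z,v)=r$. Every $\xi\in\partial^Cf(z)$ therefore has $\langle\xi,v\rangle\le r$, and (1.1) fails with $\varepsilon/2$ in place of $\varepsilon$. □

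The third result will give a Lipschitz counterexample. Let

$$S:=\Big\{y\in c_0(\mathbb N):y_j\ge0\text{ for all }j,\ \sum_jy_j\le1\Big\}.$$

**Lemma 4.3.** *There are $\kappa>0$ and a bounded Lipschitz map $\lambda:c_0(\mathbb N)\to\ell_1(\mathbb N)$ such that every $\lambda(y)$ is non-negative, finitely supported and has maximum $1$, and*

$$\sum_j\lambda_j(y)y_j\le1-\kappa,\quad\forall y\in S.$$

*Proof.* The convex set $S':=\{u\in S:u_0=0\}$ is not totally bounded. By Theorem 2.3 there are a Lipschitz map $F:S'\to S'$ and $\omega\in(0,1]$ with $\|F(u)-u\|_\infty\ge\omega$ on $S'$. Put $\kappa:=\omega^2/6$.

For $y\in c_0$ let $\tau(y)$ be the least $\tau\ge0$ with $\sum_{j\ge1}(y_j-\tau)_+\le1$. This function is $1$-Lipschitz. Define $u=u(y)\in S'$ by $u_j:=(y_j-\tau(y))_+$ for $j\ge1$. Then set

$$\varphi_0:=2\kappa,\qquad\varphi_j:=F(u)_j-u_j\quad(j\ge1),\qquad m:=\max_j\varphi_j\in[2\kappa,1],$$

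$$\lambda_j(y):=\Big(1-\frac{m-\varphi_j}{\kappa}\Big)_+.$$

We have $\max_j\lambda_j(y)=1$, and $\lambda$ is Lipschitz for the supremum norms. If $j\ge1$ and $\lambda_j(y)>0$, then $F(u)_j\ge\varphi_j>\kappa$. So $\lambda(y)$ has at most $1+1/\kappa$ non-zero entries. It follows that $\lambda$ is bounded and Lipschitz into $\ell_1$.

Let $y\in S$, so that $u_j=y_j$ for $j\ge1$. Suppose that $\sum_j\lambda_j(y)y_j>1-\kappa$. Then the $y_j$ with $\varphi_j>m-\kappa$ have sum greater than $1-\kappa$, and the remaining ones have sum less than $\kappa$. As $|\varphi_j|\le1$,

$$\sum_{j\ge1}\varphi_ju_j\ge\sum_{j\ge0}\varphi_jy_j-2\kappa\ge(m-\kappa)(1-\kappa)-3\kappa\ge m-5\kappa.$$

On the other hand, $\sum_{j\ge1}\varphi_jF(u)_j\le m$. Subtracting, we obtain

$$6\kappa=\omega^2\le\sum_{j\ge1}\varphi_j^2\le5\kappa,$$

a contradiction. □

**Proof of Theorem 1.2.** Take the biorthogonal system from Section 2. Rename its vectors as $w,c_0,d_0,c_1,d_1,\dots$, and mark the corresponding functionals by a star. Define

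$$C_G:=\overline{\operatorname{co}}\Big(\{c_n:n\in\mathbb N\}\cup\Big\{\frac{d_m+d_n}{2}:m\ne n\text{ not adjacent in }G\Big\}\Big),$$

$$A_G:=w-C_G,\qquad B_G:=\overline{\operatorname{co}}\big(C_G\cup\{d_n:n\in\mathbb N\}\big).\tag{4.3}$$

The two sets are disjoint, since $w^*$ equals $1$ on $A_G$ and $0$ on $B_G$. Lemma 4.1 gives (a)⇒(b), and Theorem 1.1 gives (b)⇒(c).

For the remaining assertions define bounded linear maps $P,Q:\ell_1\to X^*$ by

$$P\lambda:=\sum_n\lambda_n(c_n^*+2d_n^*),\qquad Q\lambda:=\frac32\sum_n\lambda_n(c_n^*+d_n^*).$$

Call $\lambda$ *admissible* if it is non-negative, has maximum $1$, and is supported by a finite clique. Then $\lambda_m+\lambda_n\le1$ whenever $m\ne n$ are not adjacent. Evaluation on the generating points gives, for admissible $\lambda$,

$$\alpha(P\lambda)=-1,\quad\beta(P\lambda)=2,\quad\alpha(Q\lambda)=-\tfrac32,\quad\beta(Q\lambda)=\tfrac32.\tag{4.4}$$

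Put $v^{(n)}:=w-c_n-d_n\in A_G-B_G$. Then

$$P\lambda-Q\lambda=\frac12\sum_m\lambda_m(d_m^*-c_m^*),\qquad\langle d_m^*-c_m^*,v^{(n)}\rangle=0,\qquad\langle P\lambda,v^{(n)}\rangle=-3\lambda_n.\tag{4.5}$$

*Case 1. $G$ has a ray $(n_j)$.* Let $(e_n)$ be the unit vectors of $\ell_1$. Let $s\mapsto\lambda^s$ be the piecewise affine curve whose values at $s=0,1,2,\dots$ are

$$e_{n_0},\quad e_{n_0}+e_{n_1},\quad e_{n_1},\quad e_{n_1}+e_{n_2},\quad\dots$$

Every $\lambda^s$ is admissible. Put $p_s:=P\lambda^s$ and $q_s:=Q\lambda^s$. Since $n_j\to\infty$, we have $p_s-q_s\to0$ weak\*.

By (4.4) and (4.5), Proposition 4.2 applies with $\varepsilon=1/2$ and $r=-3$. For $v_s$ we take any $v^{(n)}$ with $\lambda_n^s=1$. Thus (c) fails, which proves (c)⇒(a).

*Case 2. $G$ has an infinite clique $J$.* Apply Lemma 4.3 with coordinates indexed by $J$, and let $\Lambda$ be a Lipschitz constant of $\lambda$. Define a bounded linear map $T:X\to c_0(J)$ and a function $f$ by

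$$Tz:=\big(\langle d_n^*-c_n^*,z\rangle\big)_{n\in J},\qquad f(z):=\langle P\lambda(Tz),z\rangle.$$

The function $f$ is Lipschitz on bounded sets. All values of $\lambda$ are admissible, so $f\ge-1$ on $A_G$ by (4.4).

For $z\in B_G$ and $n\in J$ put $\mu_n:=\langle c_n^*,z\rangle$ and $\nu_n:=\langle d_n^*,z\rangle$. These numbers are non-negative and $\sum_n(\mu_n+\nu_n)\le1$. Write $\rho:=\sum_n\mu_n$. From

$$f(z)=\sum_{n\in J}\lambda_n(\nu-\mu)\,(\mu_n+2\nu_n)$$

we get two estimates:

$$f(z)\le2-\rho,$$

$$f(z)\le\rho+2\Lambda\rho+2\sum_n\lambda_n(\nu)\nu_n\le2-2\kappa+(1+2\Lambda)\rho.$$

Put $\eta:=\kappa/(1+\Lambda)$. Use the first estimate when $\rho\ge\eta$ and the second when $\rho<\eta$. In both cases $f(z)\le2-\eta$. Therefore

$$\inf_{A_G}f-\sup_{B_G}f\ge-3+\eta.$$

Given any $z\in X$, choose $n\in J$ with $\lambda_n(Tz)=1$. By (4.5), $Tv^{(n)}=0$ and

$$f(z'+tv^{(n)})-f(z')=-3t\lambda_n(Tz').$$

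Hence $f^\circ(z,v^{(n)})=-3$, and (1.1) fails for $\varepsilon=\eta$.

Finally, multiply $f$ by a Lipschitz function with bounded support that equals $1$ on a neighbourhood of $[A_G,B_G]$. The product is a counterexample that is Lipschitz on all of $X$. □

## 5 Proof of Theorem 1.3

Enumerate the finite sequences of natural numbers, without repetition, as $(\pi_n)_{n\in\mathbb N}$. For a tree $\mathcal T$ define a graph $G(\mathcal T)$ on $\mathbb N$ by joining $m$ and $n$ when $\pi_m,\pi_n\in\mathcal T$ and one of them properly extends the other.

If $\mathcal T$ has an infinite branch, then $G(\mathcal T)$ has an infinite clique.

Conversely, suppose that $G(\mathcal T)$ has a ray, and regard it as a sequence of distinct nodes of $\mathcal T$. Let $\pi$ be a node extended by all but finitely many terms of the ray; the empty sequence is one. From some index on, all the terms extend $\pi$ properly. Consecutive terms are comparable, so from that index on they all extend the same immediate successor of $\pi$. By induction, $\mathcal T$ has an infinite branch.

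Let $\mathcal P$ be either of the two sets of pairs in the theorem. If $\mathcal T\in\mathrm{WF}$, then $G(\mathcal T)$ has no ray, and by Theorem 1.2 the inequality holds on the associated pair for all locally Lipschitz functions. If $\mathcal T\notin\mathrm{WF}$, it fails for a Lipschitz function. Thus

$$\mathcal T\in\mathrm{WF}\iff\big(A_{G(\mathcal T)},B_{G(\mathcal T)}\big)\in\mathcal P.\tag{5.1}$$

The map $\mathcal T\mapsto(A_{G(\mathcal T)},B_{G(\mathcal T)})$ is Borel. Indeed, either of the sets in (4.3) meets an open set $V$ exactly when $V$ contains a finite rational convex combination of its generating points. There are countably many possible combinations. Whether the points used in a given one are among the generating points depends on only finitely many nodes of $\mathcal T$.

Borel preimages of analytic sets are analytic. Since WF is not analytic, (5.1) shows that $\mathcal P$ is not analytic. □

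## 6 Examples

The simplest rayless pairs are those for which some $\Omega(K)$ is empty. Let $C$ be non-empty, closed, bounded and convex, let $K',K''$ be non-empty, compact and convex, and let $\rho>0$. For

$$A:=K'-\rho C,\qquad B:=K''+C$$

the terms involving $\sigma_C$ cancel, and we obtain

$$\alpha(p)-\alpha(q)+\rho\big(\beta(p)-\beta(q)\big)\le(1+\rho)\,\sigma_{K'\cup K''}(p-q).$$

So $\Omega(K'\cup K'')=\varnothing$. In particular, Theorem 1.1 applies to any two closed balls in any Banach space.

This simple argument covers none of the pairs (4.3). By (4.4) and (4.5), for every compact $K$ we have $(Pe_n,Qe_n)\in\Omega(K)$ for all large $n$.

The same situation occurs for convex bodies in Hilbert space. In $\ell_2$, with orthonormal basis $(e_n)$, take any $w$ and put

$$A:=w+\mathbb B,\qquad B:=\overline{\operatorname{co}}\big(\mathbb B\cup\{\sqrt2\,e_n:n\in\mathbb N\}\big).$$

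For $p_n:=e_n$ and $q_n:=-\tfrac65e_n$ we have

$$\alpha(p_n)-\alpha(q_n)\to\tfrac15,\qquad\beta(p_n)-\beta(q_n)=\sqrt2-\tfrac65>0.$$

Since $p_n-q_n\to0$ weakly, no $\Omega(K)$ is empty. On the other hand, the midpoint of any two distinct points $\sqrt2\,e_m$ and $\sqrt2\,e_n$ lies in $\mathbb B$. Lemma 4.1, applied to the graph with no edges, shows that the pair is rayless. Hence the mean value inequality holds on it for every locally Lipschitz function.
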